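# A Short Proof of the Regret Bound for Kernel Functional Optimisation

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel Functional Optimisation (KFO) maximises an objective of effective dimension $d'$ over a sequence of random $d$-dimensional subspaces. Its main theorem bounds the regret after $s$ subspaces by the inner-loop error plus, when $d<d'$, a term of order $(s^{-1}\log(1/\delta))^{2/(d'-d)}$. We give a short proof that writes down one explicit point in each subspace, using a vector orthogonal to a few rows of a Gaussian matrix. The construction is the same for all $d$ and $d'$, and it extends to the bounded coefficients that the algorithm uses in practice. We work under the two conditions on which the original proof relies: a bounded search region and a twice differentiable objective. The printed statement omits them, and we show that it is false if either is dropped.

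## 1 Introduction

Random subspace methods replace a large optimisation problem by small ones. KFO (Arun Kumar et al., 2021) applies this idea to kernel selection, repeatedly searching a random affine subspace through the best kernel found so far. Its main theoretical result, Theorem 2 of that paper, is the global convergence rate of this outer-loop.

Several earlier analyses address such rates. Wang et al. (2016) showed that one subspace suffices when $d\ge d'$, and Kirschner et al. (2019) obtained the rate for $d=1$. Shilton et al. (2020) treated general $d$, and the proof for KFO follows theirs. That proof has three layers: a lemma on subspaces meeting balls, a lemma transferring this to near-optimal sets, and an adaptation of the argument of Kirschner et al. It leaves two points to the reader: **(i)** the first lemma takes its probability from a random offset, but is applied with a fixed one, and **(ii)** failure probabilities are multiplied although each subspace depends on the previous ones. Cartis et al. (2021) bound the intersection probability rigorously, using the Crofton formula and the intrinsic volumes of circular cones. One could also identify the span with a uniformly random subspace, exchange the roles of the subspace and the target vector as in Dasgupta and Gupta (2003), and estimate the resulting Beta distribution. All of these routes study the position of the whole subspace.

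In this paper, we study one point of it. We use $d-1$ of the coefficients to cancel $d-1$ coordinates, and the remaining freedom to travel the right distance towards the maximiser. The error left over is a ratio of independent Gaussians, and these ratios are independent across rounds. The proof needs no intersection lemma, no distribution on subspaces and no cited result.

The ingredients have precedents. Sankar et al. (2006, Section 3) use a unit vector orthogonal to all rows but one to bound the inverse of a Gaussian matrix. For $d\ge d'$, Wang et al. (2016) solve for the coefficients, and Cartis et al. (2020, Theorem 3.3) show that the displacement *outside* the effective subspace is then $t$-distributed. Our ratio is the case of one degree of freedom, used *inside* the effective subspace when $d<d'$. The Taylor estimate and the repetition over rounds are common to the earlier proofs.

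Our contributions are: **(i)** a short proof of the theorem (Section 4.2), **(ii)** an absolute constant and an extension to coefficients in $[0,1]^d$ (Section 4.3), and **(iii)** counterexamples showing that neither condition of the original proof can be dropped (Section 5).

## 2 Background

**Notations** Vectors and matrices are bold, $\|\cdot\|$ is the Euclidean norm and $\mathcal P$ denotes probability. A term multiplied by $[\![d<d']\!]$ is present only when $d<d'$. We assume $d,d'\ge1$ and put $m=\max(d'-d,0)$.

### 2.1 Bayesian Optimisation over a Hyper-RKHS

A hyperkernel $\kappa$ is a positive definite kernel on pairs of inputs. Its reproducing kernel Hilbert space $\mathcal H_\kappa$, taken to be separable, contains the candidate kernels. The objective $f:\mathcal H_\kappa\to\mathbb R$ is modelled as a draw from a Gaussian Process (GP) with covariance $\bar k$, and has a maximiser $K^*$. The regret of a kernel $K$ is
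$$r(K)=f(K^*)-f(K).$$

### 2.2 Effective Dimension

**Definition 1:** *The objective has effective dimension $d'$ if $f(K)=F(\Pi K)$ for some $F:\mathbb R^{d'}\to\mathbb R$, where $\Pi K$ lists the coordinates of $K$ along orthonormal elements $e_1,\dots,e_{d'}$ of $\mathcal H_\kappa$.*

This is Definition 3 of Arun Kumar et al. (2021), written in coordinates.

## 3 Framework

### 3.1 Draws from the Hyper-Gaussian Process

Extend $e_1,\dots,e_{d'}$ to an orthonormal basis of $\mathcal H_\kappa$. Since $\kappa(\tilde{\mathbf x},\tilde{\mathbf x}')=\sum_je_j(\tilde{\mathbf x})e_j(\tilde{\mathbf x}')$, a draw from $\mathcal{GP}(0,\kappa)$ can be written as $\mathbf k=\sum_j\beta_je_j$ with independent standard normal $\beta_j$. Thus
$$\Pi\mathbf k=(\beta_1,\dots,\beta_{d'})\sim\mathcal N(0,\mathbf I_{d'}).\tag{1}$$
This formula defines $\Pi$, and hence $f$, even on draws that lie outside $\mathcal H_\kappa$.

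A low-rank approximation of the draws may give $\Pi\mathbf k$ another covariance $\boldsymbol\Sigma$. Replacing $\Pi$ by $\boldsymbol\Sigma^{-1/2}\Pi$ restores Eq. (1). A singular $\boldsymbol\Sigma$ must be excluded, because some effective direction would then never be searched.

### 3.2 Kernel Functional Optimisation

Start from $K_0^\#=0$. Round $i$ draws $\mathbf k^{(1)},\dots,\mathbf k^{(d)}$ independently of each other, of $f$ and of the past. An inner-loop then searches
$$\mathbb S_i=\Big\{K_{i-1}^\#+\sum_{j=1}^d\lambda_j\mathbf k^{(j)}:\boldsymbol\lambda\in\mathbb R^d\Big\}.$$
The incumbent $K_i^\#$ is a best kernel evaluated so far, so $r(K_1^\#)\ge r(K_2^\#)\ge\cdots$. As in the original analysis, $\mathbb S_i$ is the full affine span.

The original proof uses two conditions, which we adopt.

- **(C1)** The incumbents lie in $\mathbb V=\{K:\|\Pi(K-K^*)\|\le L\}$, for some $L>0$ that may depend on $f$. This is the ball of radius $L$ in Lemma 1 of Arun Kumar et al. (2021).
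- **(C2)** The objective $f$ is twice Fréchet-differentiable. This is invoked in the proof of their Lemma 2.

Condition (C2) follows from sufficient smoothness of the kernel. If the derivatives $\partial_{\mathbf x}^\alpha\partial_{\mathbf y}^\alpha$, $|\alpha|=2$, of the covariance of $F$ exist and are locally Lipschitz, then $F$ has a $C^2$ modification (Da Costa et al., 2023). The printed theorem asks only that $\bar k$ be twice differentiable, which Section 5 shows to be insufficient.

## 4 Theoretical Analysis

### 4.1 Inner-loop

As in the original theorem, the inner-loop enters only through its regret bound $\epsilon_{d,\delta}\ge0$ on the subspace it searches:
$$r(K_i^\#)\le r(K)+\epsilon_{d,\delta}\qquad\text{for all }K\in\mathbb S_i\cap\mathbb V\text{ and all rounds }i.\tag{2}$$
Any solver with this property is allowed.

### 4.2 Outer-loop

By (C2), there is a finite $M$, depending on $f$ and $L$, such that
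$$r(K)\le M\|\Pi(K-K^*)\|^2\qquad\text{for all }K\in\mathbb V.\tag{3}$$
Near $\Pi K^*$ this is Taylor's theorem, since the gradient of $F$ vanishes there. On the rest of the ball it holds because $F$ is bounded.

**Theorem 1** (Theorem 2 of Arun Kumar et al., 2021): *Let $f\sim\mathcal{GP}(0,\bar k)$ have effective dimension $d'$ and maximiser $K^*$, and let (C1), (C2) and Eq. (2) hold. For every $s\ge1$ and $0<\delta<1$, with probability at least $1-\delta$,*
$$f(K^*)-f(K_s^\#)\le[\![d<d']\!]\;CML^2\Big(\frac1s\log\frac1\delta\Big)^{\frac2{d'-d}}+\epsilon_{d,\delta},$$
*where $C$ depends at most on $d'-d$. The probability bound holds conditionally on $f$.*

The complete proof is in Appendix A.1.

### 4.3 Overall Convergence

One may take $C=4$ in every dimension (Appendix A.2). The proof uses nothing about the distribution of $f$, so it applies to any fixed objective satisfying Eq. (3). Its probability estimate does not use Eq. (2) either. Hence, if Eq. (2) may fail during the first $s$ rounds with probability $\delta'$, the conclusion fails with probability at most $\delta+\delta'$.

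Algorithm 1 of Arun Kumar et al. (2021) restricts $\boldsymbol\lambda$ to $[0,1]^d$, a restriction their analysis does not treat. Our coefficients are explicit, so we can cover it as well.

**Proposition 1:** *In Theorem 1, let $\mathbb S_i$ be defined with $\boldsymbol\lambda\in[0,1]^d$. There is a constant $C'=C'(d,d',L)$ such that the conclusion holds with $C'$ in place of $C$ if $d<d'$, and holds for all $s\ge C'\log(1/\delta)$ if $d\ge d'$.*

The proof is in Appendix A.3.

## 5 Counterexamples

Read without the conditions of its proof, the original statement promises regret $\mathcal O(s^{-2})$ for $d=1$, $d'=2$, fixed $\delta$ and an exact inner-loop. This is false, even if the constant may depend on $f$ and $\delta$.

**Proposition 2:** *Let $d=1$ and $d'=2$. Each of the following occurs for some centred GP and some inner-loop with $\epsilon_{d,\delta}=0$. The probabilities are conditional on $f$, for almost every $f$.*

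*(a) The kernel is $C^\infty$ and (C2) holds, but with probability at least $1/2$ the regret stays equal to a positive constant.*

*(b) The kernel is $C^2$ and (C1) holds, but there are $s_n\to\infty$ and $\Delta_n$ with $s_n^2\Delta_n\to\infty$ such that $\mathcal P(r(K^\#_{s_n})\ge\Delta_n)\ge1/(8\pi)$ for all large $n$.*

The proof is in Appendix A.4. It plays no part in the proof of Theorem 1.

## 6 Conclusion

Each subspace searched by KFO contains an explicit point whose distance from the maximiser, in the effective coordinates, is at most $L$ times a ratio of Gaussians. The regret bound is the tail bound for the smallest of $s$ independent such ratios. This accounts for the exponent $2/(d'-d)$, for the exact result when $d\ge d'$, and for the adaptive choice of subspaces.

## A Appendix

### A.1 Proof of Theorem 1

Fix $f$, and condition on everything before round $i$. Rotate the axes of $\mathbb R^{d'}$ so that $\Pi(K^*-K^\#_{i-1})=(\ell,0,\dots,0)$, where $0\le\ell\le L$. By Eq. (1), the $d'\times d$ matrix $\mathbf G$ with columns $\Pi\mathbf k^{(j)}$ has independent standard normal entries in these axes.

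Below its first $m+1$ rows, $\mathbf G$ has fewer than $d$ rows. Using those lower rows alone, choose a unit vector $\mathbf u\in\mathbb R^d$ orthogonal to all of them. The first $m+1$ rows are independent of $\mathbf u$, so
$$\mathbf{Gu}=(\zeta,\mathbf z,\mathbf 0),\qquad\zeta\sim\mathcal N(0,1)\text{ and }\mathbf z\sim\mathcal N(0,\mathbf I_m)\text{ independent}.$$
The point $K_i\in\mathbb S_i$ with coefficients $\boldsymbol\lambda=\ell\mathbf u/\zeta$ has $\Pi(K_i-K^*)=(0,\ell\mathbf z/\zeta,\mathbf 0)$. Therefore
$$\|\Pi(K_i-K^*)\|\le LW_i,\qquad W_i=\|\mathbf z\|/|\zeta|.$$
The conditional law of $W_i$ does not depend on the past, so $W_1,\dots,W_s$ are independent and identically distributed.

If $W_i\le1$, then $K_i\in\mathbb V$, and Eqs. (2) and (3) give $r(K_s^\#)\le r(K_i^\#)\le ML^2W_i^2+\epsilon_{d,\delta}$. In any case $r(K_s^\#)\le ML^2$, by (C1) and Eq. (3). Hence
$$r(K_s^\#)\le ML^2\min(1,W_1,\dots,W_s)^2+\epsilon_{d,\delta}.\tag{4}$$

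If $d\ge d'$, then $m=0$ and $W_1=0$, which proves the theorem. Otherwise, the density of $\mathbf z$ is bounded below on the unit ball, so for some $c=c(m)>0$,
$$\mathcal P(W_i\le\rho)\ge\mathcal P(|\zeta|\ge1)\,\mathcal P(\|\mathbf z\|\le\rho)\ge c\rho^m\qquad(0\le\rho\le1).\tag{5}$$
Take $\rho=\big(\frac1{cs}\log\frac1\delta\big)^{1/m}$. If $\rho\ge1$, the minimum in Eq. (4) cannot exceed $\rho$. If $\rho<1$, it exceeds $\rho$ with probability at most $(1-c\rho^m)^s\le e^{-cs\rho^m}=\delta$. This is the theorem, with $C=c^{-2/m}$. ∎

### A.2 The Constant

Let $m\ge1$ and $0\le\rho\le1$. The angle $\arctan W_i$ between a uniformly random line in $\mathbb R^{m+1}$ and the first axis has density proportional to $\sin^{m-1}\phi$ on $[0,\pi/2]$. Put $q=\rho/2$. Concavity gives $\arctan\rho\ge q\pi/2$ and $\sin(q\phi)\ge q\sin\phi$. Thus
$$\mathcal P(W_i\le\rho)\ge\frac{q\int_0^{\pi/2}\sin^{m-1}(q\phi)\,d\phi}{\int_0^{\pi/2}\sin^{m-1}\phi\,d\phi}\ge(\rho/2)^m.$$
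Using this in place of Eq. (5) gives $C=4$. ∎

### A.3 Proof of Proposition 1

In Appendix A.1, choose $\mathbf u$ uniformly among the unit vectors orthogonal to the lower rows. By rotation invariance of those rows, $\mathbf u$ is uniform on the sphere. It is independent of $(\zeta,\mathbf z)$, whose law given $\mathbf u$ is always standard normal.

For $0<\rho\le1$, consider the event that $\mathbf u$ has nonnegative entries, $\zeta\ge L$ and $\|\mathbf z\|\le L\rho$. On this event, $\boldsymbol\lambda=\ell\mathbf u/\zeta\in[0,1]^d$ and $W_i\le\rho$. Given the past, its probability is
$$2^{-d}\,\mathcal P(\zeta\ge L)\,\mathcal P(\|\mathbf z\|\le L\rho)\ge c'\rho^m$$
for some $c'=c'(d,d',L)>0$. So it occurs in some round $i\le s$ with probability at least $1-e^{-c's\rho^m}$, and then $r(K_s^\#)\le ML^2W_i^2+\epsilon_{d,\delta}$.

For $m\ge1$, finish as in Appendix A.1 with $c'$ in place of $c$. For $m=0$, we have $W_i=0$, and $s\ge\log(1/\delta)/c'$ suffices. ∎

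### A.4 Proof of Proposition 2

Identify $K$ with $\mathbf x=\Pi K\in\mathbb R^2$. Each round searches a line through the incumbent in a uniformly random direction. If the incumbent is at distance $\ell$ from a given point, the line passes within distance $t\le\ell$ of that point with probability
$$\tfrac2\pi\arcsin(t/\ell)\le t/\ell.\tag{6}$$
Both objectives below are continuous, nonzero and compactly supported on $\mathbb R^2$. They therefore attain their maxima, and their effective dimension cannot be reduced below two.

**(a)** Let $B$ be the unit disc centred at $(4,0)$. Let $h$ be smooth, supported in $B$, and take both signs. Put $F=\xi h$ with $\xi\sim\mathcal N(0,1)$. The kernel $h(\mathbf x)h(\mathbf y)$ is smooth, and $\max F>0$ almost surely.

As long as all lines have missed $B$, the objective vanishes on them. In round $i$, the solver may then break the tie by choosing an incumbent at distance at least $2^{i+2}$ from the centre of $B$. By Eq. (6), the probability that any line meets $B$ is at most $\sum_{i\ge1}2^{-i-1}=1/2$. If none does, the regret is always $\max F$.

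**(b)** *The process.* Let $w_n=2^{-8^n}$, so that $w_{n+1}=w_n^8$. Level $0$ consists of the closed disc $B_0$ with radius $w_0$ and centre $(1,0)$. Each disc of level $n$, with centre $\mathbf c$, has two children of radius $w_{n+1}$, with centres $\mathbf c\pm(w_n/4,0)$ and signs $\pm$. They are disjoint and lie in the parent's *core*, the concentric disc of half its radius.

Fix a smooth $\psi:\mathbb R^2\to[0,1]$ that equals $1$ for $\|\mathbf x\|\le1/2$ and $0$ for $\|\mathbf x\|\ge1$. Summing over the centres and signs of level $n$, define
$$h_n(\mathbf x)=w_n^{3/2}\sum_{\mathbf c}\pm\,\psi\Big(\frac{\mathbf x-\mathbf c}{w_n}\Big),\qquad F=\sum_{n\ge1}\xi_nh_n,$$
where the $\xi_n$ are independent standard normals. All derivatives of $h_n(\mathbf x)h_n(\mathbf y)$ of total order at most two are uniformly $\mathcal O(w_n)$. Hence the kernel $\sum_nh_n(\mathbf x)h_n(\mathbf y)$ is $C^2$.

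By the Borel–Cantelli lemma, almost surely all $\xi_n$ are nonzero and $n^{-2}\le|\xi_n|\le n$ for large $n$. Fix such a sample, for which the series defining $F$ converges uniformly. Put $a_n=w_n^{3/2}|\xi_n|$ and $\Delta_n=\sum_{j>n}a_j$. Since $a_{n+1}/a_n\to0$, we have $\Delta_n\le2\min_{1\le j\le n+1}a_j$ for all large $n$. We consider only such $n$.

*The regret.* Let $B_n$ be the disc reached by following the signs of $\xi_1,\dots,\xi_n$. The maximum of $F$ is $\sum_ja_j$, attained at $\bigcap_nB_n$. So $r(\mathbf x)=\sum_j(a_j-\xi_jh_j(\mathbf x))$, a sum of nonnegative terms. In particular, $r=\Delta_n$ on the core of $B_n$ outside its two children.

We claim that $r(\mathbf x)\ge\Delta_n$ for every $\mathbf x\notin B_{n+1}$. This is clear if $\xi_jh_j(\mathbf x)\le0$ for all $j>n$. Otherwise $\mathbf x$ lies in a disc of some level $j>n$ whose sign is that of $\xi_j$. As $\mathbf x\notin B_{n+1}$, that disc has a proper ancestor, at a level $j'\le n+1$, whose sign is opposite to that of $\xi_{j'}$. The point $\mathbf x$ lies in this ancestor's core, so the $j'$-th term alone equals $2a_{j'}\ge\Delta_n$.

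*The search.* Use exact line search, and keep the incumbent unless the line contains a strictly better point. Every incumbent is the origin or lies in $B_0$, so (C1) holds with $L=2$.

By Eq. (6), some line almost surely meets $B_n$. The first such line is drawn through an incumbent outside $B_n$. Since $\arcsin$ has slope at least one, the conditional probability that this line's distance from the centre of $B_n$ lies in $[3w_n/8,w_n/2]$ is at least
$$\frac{(2/\pi)\,w_n/(8\ell)}{w_n/\ell}=\frac1{4\pi}.$$
Such a line meets the core of $B_n$ and stays at distance at least $w_n/8>w_{n+1}$ from the centres of both children. The new incumbent therefore has regret exactly $\Delta_n$.

By the claim, it can move only when a later line meets $B_{n+1}$. By Eq. (6), this has probability at most $8w_{n+1}/w_n=8w_n^7$ per round. So with probability at least $1/2$, the incumbent stays fixed for the next $s_n=w_n^{-7}/16$ rounds. Regret is nonincreasing, and hence $\mathcal P(r(K^\#_{s_n})\ge\Delta_n)\ge1/(8\pi)$. Finally,
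$$s_n^2\Delta_n\ge s_n^2a_{n+1}\ge\frac{w_n^{-2}}{256\,(n+1)^2}\longrightarrow\infty.\qquad∎$$
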